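# Learning in Canonical Form: Exact Conditions for Power Rates in Proper Agnostic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when a class of 0/1-valued hypotheses can be learned at a given power rate under a given family of distributions. The family may restrict the distribution of the sample points in any way. The binary labels are unrestricted, and the learner must return a member of the class.

Buescher and Kumar studied a learner that uses unlabeled points to select a finite cover and then minimizes the empirical error over the cover. We show that this form is universal in the setting just described. If any procedure has worst-case expected excess error $O(n^{-\alpha})$, with $0<\alpha\le 1/2$, then so does a procedure of this form, with no logarithmic loss. The cover is made by training the given procedure on its own predictions under decreasing noise.

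Necessary and sufficient conditions follow. For $\alpha<1/2$, the rate is attainable exactly when it is attainable for labels that come from the class and are flipped at random. For $\alpha=1/2$ one further condition is needed: the Gaussian width of the class must be bounded over the family. At other rates no faster than $n^{-1/2}$, the canonical form costs a constant factor in sample size and at most a factor of order $\ln n$ in excess error. A loss of order $\ln n/\ln\ln n$ can occur.

## 1 Introduction

The subject of this paper is the speed of learning when something is known about the distribution of the sample points. We show that learning procedures can be rewritten in one simple form, and we use this form to decide which power rates are attainable.

We begin with some terminology. Labeled points $(x_i,y_i)\in X\times\{0,1\}$ are drawn independently from a distribution $P$. The marginal of $P$ on $X$ lies in a known family $\mathcal Q$, and nothing is assumed about the labels. The *error* of a hypothesis $h:X\to\{0,1\}$ is $\mathrm{err}(P,h)=P(h(x)\ne y)$. A *learning procedure* maps the sample, possibly at random, to a member of a given class $\mathcal H$. Its *excess error* is the supremum, over all such $P$, of the expected error of its output minus $\inf_{h\in\mathcal H}\mathrm{err}(P,h)$. We write $R_n$ for the infimum of the excess error over procedures that use $n$ points.

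The classical procedure minimizes the empirical error over $\mathcal H$ [3]. Buescher and Kumar ([1] and [2]) proposed a two-stage alternative. It chooses a finite subset of $\mathcal H$ from part of the sample, ignoring the labels, and minimizes the empirical error over that subset on the remaining part. They showed that every smooth simultaneous error estimator can be replaced by a two-stage estimator of this kind. They left open how general the resulting learner is, and they asked for procedures that use what is known about the distribution. We let the rule that chooses the subset depend on $\mathcal Q$, and we ask whether any learner, smooth or not, can then do better.

When $\mathcal Q$ contains all distributions, optimal rates are known (see [13] and [14] for recent results). Less is known for other families. Metric entropy decides learnability for a single marginal [4] and for certain families [6], but not in general [5]. Nor is simultaneous estimation over $\mathcal H$ necessary [8]. Hopkins, Kane, Lovett, and Mahajan [7] showed that any learner yields a cover, which settles the question above if rates are ignored. Their general bound multiplies the sample size at accuracy $\epsilon$ by order $\epsilon^{-2}$, so it turns the rate $n^{-1/2}$ into $n^{-1/4}$.

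We prove that no power rate need be lost. The main step extracts, from any procedure with excess error $\epsilon\ge 1/n$ on $n$ points, a cover of radius $O(\epsilon)$ with $\exp(O(n\epsilon+\ln n))$ members. The construction uses $6n$ unlabeled points.

This leads to a characterization by two quantities. The first, $\rho_n$, is the cost of finding a cover without labels. The second, $W$, is the largest Gaussian width of $\mathcal H$ under a marginal in $\mathcal Q$. For every $(\mathcal Q,\mathcal H)$ in the above setting, up to absolute constant factors,
$$\limsup_{n\to\infty}\sqrt n\,R_n\ \asymp\ W+\limsup_{n\to\infty}\sqrt n\,\rho_n .$$
The first term would be paid even if the marginal were known, and ignorance of the marginal enters only through the second. For $0<\alpha<1/2$, we show that $R_n=O(n^{-\alpha})$ if and only if $\rho_n=O(n^{-\alpha})$.

There is a classical counterpart for the empirical estimator. A suitably measurable class of sets obeys the uniform central limit theorem exactly when it is pregaussian and cuts out $\exp(o(\sqrt n))$ subsets of a typical sample ([9] and [10]). Our result has the same shape, but it concerns the best of all learning procedures, and it applies when empirical errors do not converge uniformly at all.

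Section 2 describes the canonical form and the construction of covers. Section 3 gives the conditions for each power rate, with consequences and examples. Section 4 treats other rates, and Section 5 lists some open questions. The longer proofs are collected in the Appendix.

## 2 The Canonical Form

The following assumption is in force throughout.

**Assumption 2.1.** *Hypotheses and labels are 0/1-valued. The admissible distributions are all those whose marginal lies in $\mathcal Q$. The class $\mathcal H$ is indexed by a measurable space, $h(x)$ is jointly measurable, and procedures are Markov kernels into $\mathcal H$.*

Let $d_Q(h,h')=Q(h\ne h')$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

**Definition 2.1.** *A* label-free cover *of size $M$ on $n$ points is a rule, possibly randomized, that maps $x_1,\dots,x_n$ to a list $h_1,\dots,h_M\in\mathcal H$. Its* radius *is*
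$$\sup_{Q\in\mathcal Q}\ \sup_{h\in\mathcal H}\ E\min_{i\le M}d_Q(h,h_i),$$
*where the points are drawn from $Q$. Its* cost *is its radius plus $(\ln M)/n$. The infimum of the cost is denoted by $\rho_n$.*

The supremum over $h$ is outside the expectation, so one list need not approximate every hypothesis at once. This is a version in expectation of the non-uniform covers of [7]. Note that $\rho_n$ is nonincreasing.

**Procedure 2.1.** *Learning in canonical form.*

1. *Split the sample into a first part and a test set of $m\ge1$ points.*
2. *Apply a label-free cover to the first part, discarding its labels.*
3. *Return a member of the list with the least empirical error on the test set.*

Let $R_n^{\rm can}$ be the infimum of the excess error over such procedures with at most $n$ points in total. Clearly $R_n\le R_n^{\rm can}$.

We now build a cover from an arbitrary learner. A *$\gamma$-label* of $h$ at $x$ equals $h(x)$ with probability $(1+\gamma)/2$ and $1-h(x)$ otherwise. Different labels are drawn independently. If $P$ has marginal $Q$ and $\gamma$-labels of $h$, then
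$$\mathrm{err}(P,h')-\mathrm{err}(P,h)=\gamma\,d_Q(h,h').\tag{1}$$

**Definition 2.2.** *Let $n\ge3$ and $\epsilon\ge1/n$. Put $J=\lceil\log_2(2n)\rceil$ and $\beta_j=2^{j-J-1}$. An $(n,\epsilon)$-ladder is a sequence $(n_j,\gamma_j,g_j)$, $1\le j\le J$, with two properties.*

*(i) $0\le n_j\le n$, $\ 0<\gamma_j\le1/2$, and $n_j\gamma_j^2\le n\beta_j^2$.*

*(ii) For every $Q\in\mathcal Q$ and $h\in\mathcal H$, the procedure $g_j$, given $n_j$ points from $Q$ with $\gamma_j$-labels of $h$, returns a hypothesis whose expected $d_Q$-distance from $h$ is at most $\epsilon/\beta_j$.*

By (1), any procedure $g$ with excess error at most $\epsilon$ on $n$ points gives the ladder $(n,\beta_j,g)$.

**Procedure 2.2.** *A cover made by self-training.*

*Fix an $(n,\epsilon)$-ladder and any $G_0\in\mathcal H$.*

1. *Take two unlabeled samples, $\vec x\,'$ and $\vec x\,''$, of $n$ points each.*
2. *Perform a* run*, as follows. For $j=1,\dots,J$, take the first $n_j$ points of $\vec x\,'$ if $j$ is odd, and of $\vec x\,''$ if $j$ is even. Give them fresh $\gamma_j$-labels of $G_{j-1}$, and let $G_j$ be the output of $g_j$.*
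3. *Perform $\lceil4ne^{2n\epsilon}\rceil$ independent runs on the same two samples, and list every $G_j$ with $j\ge1$.*
4. *Carry out Steps 1–3 three times on independent samples, and join the lists.*

**Theorem 2.1.** *Procedure 2.2 is a label-free cover on $6n$ points. Its radius is at most $675\epsilon$, and its size is at most $15n^2e^{2n\epsilon}$. Hence $\rho_{6n}\le676\epsilon+(\ln n)/n$ whenever an $(n,\epsilon)$-ladder exists. In particular, for $n\ge3$,*
$$\rho_{6n}\le C\Big(R_n+\frac{\ln n}{n}\Big).\tag{2}$$

**Proof:** See the Appendix.

The proof compares a run with one whose labels all come from a fixed $h$. Early in the run, $G_{j-1}$ may be far from $h$, but the labels are then nearly pure noise. Later the labels are informative, but $G_{j-1}$ is already close to $h$. The relative entropies of the stages form a geometric series, and this is why no logarithmic factor appears. Alternating between two samples avoids the need for fresh points at each stage.

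Procedure 2.2 has several relatives. The covers in [2] and [7] contain a hypothesis for every labeling that $\mathcal H$ induces on the sample, and there may be $2^n$ such labelings. Lugosi and Nobel [15] use empirical covers to obtain data-dependent penalties. Running a learner on its own predictions, with some of them altered, is the basis of the expert construction in [16]. The passage from learning curves to code lengths goes back at least to [17]. The decreasing noise schedule and its analysis by relative entropy are borrowed from diffusion samplers [18].

## 3 Bounds on the Excess Error

### 3.1 Preliminaries

Let $Z_Q$ be the centered Gaussian process on $L^2(Q)$ with $EZ_Q(f)Z_Q(f')=\int ff'\,dQ$. The *Gaussian width* of a class $\mathcal F$ is
$$W(Q,\mathcal F)=\sup_{\mathcal F'\subseteq\mathcal F\ \text{finite}}E\max_{f\in\mathcal F'}Z_Q(f).$$
We put $W=\sup_{Q\in\mathcal Q}W(Q,\mathcal H)$, which may be infinite. Let $N_Q(\eta)$ be the largest size of a subset of $\mathcal H$ whose pairwise $d_Q$-distances exceed $\eta$.

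We shall compare $R_n$ with two easier problems. Let $K_n$ be the supremum over $Q\in\mathcal Q$ of the value of $R_n$ for the family $\{Q\}$. This describes a learner who is told the marginal. Let $F_n$ be the least worst-case expected $d_Q$-distance from $h$ attainable with $n$ points, when $Q\in\mathcal Q$ and $h\in\mathcal H$ are unknown and each label of $h$ is flipped with probability $1/4$. Then $K_n\le R_n$, and (1) gives $F_n\le2R_n$.

The test stage of Procedure 2.1 is controlled by a direct application of Talagrand's chaining theorems [19].

**Lemma 3.1.** *Suppose Procedure 2.1 uses a cover of size $M$ and radius $r_0$. For every $P$ with marginal $Q\in\mathcal Q$, its expected error exceeds $\inf_h\mathrm{err}(P,h)$ by at most*
$$r_0+C\Big(\frac{W(Q,\mathcal H)}{\sqrt m}+\frac{\ln M}{m}\Big).\tag{3}$$
*For every $r\in(0,1]$, the same difference is also at most*
$$r_0+C\Big(r+\frac{\ln M}{m}+\frac1{\sqrt m}\int_r^1\sqrt{\frac{\ln N_Q(\eta)}{\eta}}\,d\eta\Big).\tag{4}$$

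**Proof:** See the Appendix.

### 3.2 The Case of a Known Marginal

**Theorem 3.1.** *For every $(\mathcal Q,\mathcal H)$,*
$$\tfrac3{10}W\le\liminf_{n\to\infty}\sqrt n\,K_n\le\sup_n\sqrt n\,K_n\le CW.$$

**Proof:** See the Appendix.

In particular, no rate faster than $n^{-1/2}$ is possible unless all the distances $d_Q$ vanish on $\mathcal H$.

The upper bound is close to known results. Mendelson and Zinn [11] showed that a modified empirical process needs only Gaussian conditions when the distribution is known. Bartl and Mendelson [12] obtained Gaussian bounds for convex regression, given an oracle for $L^2$ distances. The lower bound is a local Bayesian argument. Related work includes the exact constant for a shattered set [20] and comparisons between Gaussian width and estimation risk in the Gaussian sequence model [21].

### 3.3 The General Case

Here is our main result.

**Theorem 3.2.** *Under Assumption 2.1, the following are equivalent for each $\alpha\in(0,1/2]$.*

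*(a) $R_n=O(n^{-\alpha})$.*

*(b) $R_n^{\rm can}=O(n^{-\alpha})$.*

*(c) $\rho_n=O(n^{-\alpha})$ and, if $\alpha=1/2$, also $W<\infty$.*

*(d) $F_n=O(n^{-\alpha})$ and, if $\alpha=1/2$, also $W<\infty$.*

*Moreover, with $\kappa=\limsup_n\sqrt n\,\rho_n$,*
$$c\,(W+\kappa)\le\limsup_n\sqrt n\,R_n\le\limsup_n\sqrt n\,R_n^{\rm can}\le C\,(W+\kappa).\tag{5}$$

**Proof:** See the Appendix.

Condition (c) makes no reference to labels. Condition (d) says that, at power rates slower than $n^{-1/2}$, arbitrary labels are no harder than random flips.

For some families the condition on covers is automatic.

**Corollary 3.1.** *Suppose there are $Q_0\in\mathcal Q$ and $b<\infty$ such that $Q\le bQ_0$ for all $Q\in\mathcal Q$. Then $R_n=O(n^{-1/2})$ if and only if $W(Q_0,\mathcal H)<\infty$.*

**Proof:** Necessity follows from Theorem 3.1. For sufficiency, the Sudakov–Fernique inequality gives $W\le\sqrt b\,W(Q_0,\mathcal H)$. A maximal $n^{-1/2}$-separated subset of $\mathcal H$ under $d_{Q_0}$ is a cover of radius at most $bn^{-1/2}$. By Sudakov's inequality, the logarithm of its size is $O(\sqrt n)$. Thus (c) holds. □

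The next consequence mentions neither covers nor widths.

**Corollary 3.2.** *Let $0<\alpha\le1/2$, and let $\phi$ be a Boolean function of two variables. If $\mathcal H_1$ and $\mathcal H_2$ can be learned under $\mathcal Q$ with excess error $O(n^{-\alpha})$, then so can $\{\phi(h_1,h_2):h_1\in\mathcal H_1,\ h_2\in\mathcal H_2\}$.*

**Proof:** A distance in the new class is at most the sum of the corresponding distances in $\mathcal H_1$ and $\mathcal H_2$. Applying $\phi$ to all pairs from two lists therefore gives a cover whose cost is at most the sum of the two costs. Sudakov–Fernique comparison with the sum of two independent processes bounds the new width by the sum of the two widths. Thus (c) is preserved. □

The following examples show that neither half of condition (c) implies the other when $\alpha=1/2$.

**Example 3.1.**

Let $\mathcal Q$ consist of the uniform distribution on $[0,1]^3$, and let $\mathcal H$ consist of the indicators of closed convex subsets. Here $\ln N_Q(\eta)=O(1/\eta)$ (see [23]), so a fixed net gives $\rho_n=O(n^{-1/2})$. Dudley [22] proved that $W=\infty$. Hence $\sqrt n\,R_n\to\infty$. The same holds for the lower layers of the unit square, that is, for monotone classifiers in two variables. □

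**Example 3.2.**

We adapt the construction of [5]. Let $X=\{0,1\}^{\mathbb N}$, let $h_i(x)=x_i$, and put $p_i=1/\log_2(i+3)$. For $s\in X$, let $Q_s$ have independent coordinates with $Q_s(x_i\ne s_i)=p_i$. Take $\mathcal Q=\{Q_s:s\in X\}$. The function $h_i-s_i$ has $L^2(Q_s)$ norm $\sqrt{p_i}$, so a Gaussian union bound gives $W<\infty$.

Let every label be 1, and let $s$ have a single 1, at a position $I$ chosen uniformly from $\{k+1,\dots,2k\}$. Then $h_I$ has error at most $p_k$, and every other hypothesis has error at least $1/2$. The likelihood ratio of an $n$-sample with respect to the case $s=0$ is at most $p_{2k}^{-n}$. So any procedure returns $h_I$ with probability at most $p_{2k}^{-n}/k$. Letting $k\to\infty$ shows that $R_n\ge1/2$ for every $n$.

Now suppose that $s$ is known and has its single 1 at position 13. Theorem 3.1 gives the rate $n^{-1/2}$. Yet $\sum_ip_i^n=\infty$, so almost surely infinitely many hypotheses fit the all-ones labels exactly. The best hypothesis, $h_{13}$, does so only with probability $(3/4)^n$. Empirical error minimization over $\mathcal H$ therefore fails to learn. □

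### 3.4 The Leading Constant

Slightly stronger conditions give explicit constants. Put
$$\omega(\delta)=\sup_{Q\in\mathcal Q}W\big(Q,\{h-h':h,h'\in\mathcal H,\ d_Q(h,h')\le\delta\}\big).$$

**Theorem 3.3.** *Suppose that $W<\infty$, that $\omega(\delta)\to0$ as $\delta\to0$, and that $\rho_n=o(n^{-1/2})$. Then*
$$\tfrac3{10}W\le\liminf_n\sqrt n\,R_n\le\limsup_n\sqrt n\,R_n^{\rm can}\le W.$$
*The upper bound is achieved with a vanishing fraction of the sample spent on the cover.*

**Proof:** See the Appendix.

## 4 Rates That Are Not Powers

Without any assumption on the rate, we can still separate the two sources of difficulty at each sample size, at the price of a logarithm.

**Theorem 4.1.** *For every $(\mathcal Q,\mathcal H)$ and $n\ge3$,*
$$\rho_{6n}+K_n\le C\Big(R_n+\frac{\ln n}{n}\Big)\qquad\text{and}\qquad R^{\rm can}_{2n}\le C\big(\rho_n+K_n\ln n+n^{-1/2}\big).$$
*Consequently, $R^{\rm can}_{12n}\le C(R_n\ln n+n^{-1/2})$.*

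**Proof:** See the Appendix.

In view of Theorem 3.2, it is tempting to blame this logarithm on the proof. In fact, almost all of it is needed.

**Theorem 4.2.** *For infinitely many $n$, there are a finite class $\mathcal H$ and a single marginal $Q$ such that*
$$R_{3n}\le\frac C{\sqrt n},\qquad\text{while}\qquad R_N^{\rm can}\ge\frac c{\sqrt N}\cdot\frac{\ln n}{\ln\ln n}\quad\text{for all }N\ge n.$$

**Proof:** See the Appendix.

The hypotheses in this construction are paths in a tree. Empirical error minimization overfits a little at every level, and these amounts add up. A better learner first tests which nodes carry any signal, as in block thresholding [25]. It then pays for only one level.

## 5 Concluding Remarks

For binary classification with unrestricted labels and hypotheses drawn from $\mathcal H$, the two-stage form of Buescher and Kumar attains every attainable power rate. Knowledge of the family of marginals is needed only to choose the cover. Labels are needed only for ordinary empirical error minimization.

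Several questions remain. Procedure 2.2 starts from a learner, so it does not explain how to find a good cover directly from a description of $\mathcal Q$. Each run calls the learner only $O(\ln n)$ times, but the number of runs may be exponential, and we make no claim of computational efficiency.

The lower bound in Theorem 3.1 uses the requirement that the output lie in $\mathcal H$. We have not treated learners with unrestricted outputs, real-valued hypotheses, or families that constrain the labels.

Finally, Theorem 4.2 concerns the canonical form only. It leaves open whether some other procedure, using $O(n)$ points, always has excess error $O(\rho_n+K_n)$.

## Appendix

We use Bernstein's inequality and three standard facts about centered Gaussian processes on finite sets (see [24]). Distances here are $L^2$ distances.

- *Sudakov–Fernique:* if no distance is increased, the expected maximum is not increased.
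- *Sudakov:* $N$ variables at pairwise distances at least $u$ have expected maximum at least $cu\sqrt{\ln N}$.
- *Dudley:* the expected maximum is at most $C\int_0^\infty\sqrt{\ln\mathcal N(u)}\,du$, where $\mathcal N(u)$ is the covering number.

Since $\|h-h'\|_{L^2(Q)}^2=d_Q(h,h')$, Sudakov's inequality gives
$$\ln N_Q(\eta)\le C\,W(Q,\mathcal H)^2/\eta.\tag{6}$$

### Proof of Theorem 2.1

The main work is in the following lemma about a single run.

**Lemma A.1.** *Fix an $(n,\epsilon)$-ladder, $Q\in\mathcal Q$, $h\in\mathcal H$, $k\in\{1,\dots,J\}$, and $a,b>0$. With probability at least*
$$1-\frac{2\epsilon}{a\beta_k}-\frac{12n\epsilon\beta_k}{b},$$
*the samples $\vec x\,',\vec x\,''$ are such that a run on them satisfies $d_Q(h,G_k)\le a$ with conditional probability at least $e^{-2b}/4$.*

**Proof of Lemma A.1**

Define a *guided run* by using $\gamma_j$-labels of $h$, instead of $\gamma_j$-labels of $G_{j-1}$, at every stage. Given the two samples, let $\mu$ and $\nu$ be the laws of the labels and outputs of the first $k$ stages in an ordinary run and a guided run, respectively. Let $E^*$ denote expectation over the samples and the guided run.

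Property (ii) of the ladder gives
$$E^*d_Q(h,G_j)\le\epsilon/\beta_j.\tag{7}$$
This also holds for $j=0$, because $\beta_0\le1/(4n)\le\epsilon$.

The two runs use the same kernels $g_j$. Given the past, their label distributions at stage $j$ differ only at points where $h$ and $G_{j-1}$ disagree. Let $\Delta_j$ be the number of such points among the $n_j$ points used. Each contributes relative entropy
$$\gamma_j\ln\frac{1+\gamma_j}{1-\gamma_j}\le3\gamma_j^2 .$$
By the chain rule,
$$E\,\mathrm{KL}(\nu\|\mu)\le\sum_{j\le k}3\gamma_j^2\,E^*\Delta_j.$$

In the guided run, $G_{j-1}$ depends only on the sample used at stage $j-1$ and on the fresh randomness of that stage. It is therefore independent of the sample used at stage $j$. By (7), $E^*\Delta_j\le n_j\epsilon/\beta_{j-1}=2n_j\epsilon/\beta_j$. Property (i) now gives
$$E\,\mathrm{KL}(\nu\|\mu)\le6n\epsilon\sum_{j\le k}\beta_j\le12n\epsilon\beta_k.\tag{8}$$

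Let $A$ be the event $\{d_Q(h,G_k)\le a\}$. By (7), $E\,\nu(A^c)\le\epsilon/(a\beta_k)$. Apply Markov's inequality to this bound and to (8). With the probability stated in the lemma, we have both $\nu(A)\ge1/2$ and $\mathrm{KL}(\nu\|\mu)\le b$. Finally, the data processing inequality gives
$$\mathrm{KL}(\nu\|\mu)\ge\nu(A)\ln\frac1{\mu(A)}-\ln2 .$$
For such samples, it follows that $\mu(A)\ge e^{-2b}/4$. □

Fix $Q$, $h$, and $t\in[1,1/\epsilon]$. Note that $t\le n$. Since $\beta_1\le1/(2n)$ and $\beta_J=1/2$, we can choose $k$ with
$$\frac1{4\sqrt t}<\beta_k\le\frac1{2\sqrt t}.$$
Apply Lemma A.1 with $a=t\epsilon$ and $b=n\epsilon$. The exceptional samples have probability at most $8/\sqrt t+6/\sqrt t$. For any other samples, the probability that all the runs in Step 3 have $d_Q(h,G_k)>t\epsilon$ is at most $e^{-n}\le1/\sqrt t$.

The three lists are independent. Hence the distance from $h$ to the joined list exceeds $t\epsilon$ with probability at most $(15/\sqrt t)^3$. For $t>1/\epsilon$ this probability is zero. The expected distance is therefore at most
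$$\epsilon\int_0^\infty\min\{1,\ 15^3t^{-3/2}\}\,dt=675\epsilon .$$

For $n\ge3$ we have $J\le n$, so the size is at most $15n^2e^{2n\epsilon}\le n^5e^{2n\epsilon}$. This gives the bound on $\rho_{6n}$. Taking $\epsilon=R_n+1/n$ gives (2). □

### Proof of Lemma 3.1

For a pseudometric $\delta$ on a set $T$, let
$$\Gamma_p(T,\delta)=\inf\ \sup_{t\in T}\ \sum_{k\ge0}2^{k/p}\,\mathrm{diam}_\delta A_k(t).$$
The infimum is over successively finer partitions, with one cell at $k=0$ and at most $2^{2^k}$ cells at step $k$. The cell containing $t$ is $A_k(t)$. We need Theorems 2.2.23 and 2.4.1 of [19], for finite $T$:

- If a centered process satisfies $\Pr(|V_s-V_t|\ge u)\le2\exp(-\min\{u^2/\delta_2(s,t)^2,\ u/\delta_1(s,t)\})$ for all $s,t$ and $u>0$, then $E\max_tV_t\le C(\Gamma_2(T,\delta_2)+\Gamma_1(T,\delta_1))$.
- For a centered Gaussian process with its $L^2$ distance, $\Gamma_2$ is at most $C$ times the expected maximum.

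Write $\sigma=2y-1$, and let $P_m$ be the empirical distribution of the test set. Let $\mathcal F$ be a finite set of functions from $X$ to $[-1,1]$. By Bernstein's inequality, $V_f=(P_m-P)(\sigma f)$ satisfies the tail condition with
$$\delta_2(f,f')=C\|f-f'\|_{L^2(Q)}/\sqrt m,\qquad\delta_1(f,f')=C\|f-f'\|_\infty/m.$$
Using the trivial partition until singletons are allowed shows that $\Gamma_1(\mathcal F,\|\cdot\|_\infty)\le C\ln|\mathcal F|$. Thus
$$E\max_{f\in\mathcal F}V_f\le C\Big(\frac{W(Q,\mathcal F)}{\sqrt m}+\frac{\ln|\mathcal F|}{m}\Big).\tag{9}$$

Condition on the list $L$, which is independent of the test set. Let $h_L$ minimize the true error over $L$, and let $\hat h$ minimize the empirical error. Since $1\{h(x)\ne y\}=y-\sigma h(x)$, we have $\mathrm{err}(P,\hat h)-\mathrm{err}(P,h_L)\le V_{\hat h}-V_{h_L}$. Therefore
$$E\big[\mathrm{err}(P,\hat h)\mid L\big]\le\mathrm{err}(P,h_L)+E\Big[\max_{h\in L}V_h\ \Big|\ L\Big].\tag{10}$$
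Also, $E\,\mathrm{err}(P,h_L)\le\mathrm{err}(P,h)+r_0$ for every $h\in\mathcal H$. Because $L\subseteq\mathcal H$, (9) and (10) give (3).

At $d_Q$-radius $\eta$, the covering number of $L$ is at most $\min\{M,N_Q(\eta)\}$. Dudley's inequality gives
$$W(Q,L)\le C\sqrt{r\ln M}+C\int_r^1\sqrt{\frac{\ln N_Q(\eta)}\eta}\,d\eta .$$
Since $\sqrt{r\ln M/m}\le r+(\ln M)/m$, we obtain (4). □

### Proof of Theorem 3.1

For the upper bound we may assume $0<W<\infty$. Given $Q$, use a maximal $r$-separated subset of $\mathcal H$ as a fixed cover, with $r=W/\sqrt n$. Use all $n$ points as the test set. By (3) and (6), the excess error is at most $CW/\sqrt n$.

For the lower bound, fix $Q\in\mathcal Q$ and a finite $\mathcal H'\subseteq\mathcal H$. Consider the cells of positive probability in the partition generated by $\mathcal H'$, and let $q_a$ be the probability of cell $a$. For each $h\in\mathcal H$, let $\bar h_a$ be its average over cell $a$. Define
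$$\Phi(z)=\sup_{h\in\mathcal H}\sum_a\sqrt{q_a}\,\bar h_az_a.$$
The supremum is over the whole class, because the learner may return any of its members. The function $\Phi$ is positively homogeneous and 1-Lipschitz. For a standard Gaussian vector $\zeta$, we have $E\Phi(\zeta)\ge W(Q,\mathcal H')$.

Let $E[\sigma\mid x]=\theta_a$ on cell $a$. Choose the numbers $(1+\theta_a)/2$ independently from the $\mathrm{Beta}(b_a,b_a)$ distributions, where $2b_a=\frac{16}9nq_a$. Put $z_a=\sqrt{nq_a}\,\theta_a$. Up to a term that does not depend on $h$, the error of $h$ is $-n^{-1/2}\sum_a\sqrt{q_a}\,\bar h_az_a$. Conditioning on the sample shows that
$$\sqrt n\,K_n\ge E\Phi(z)-E\Phi(\hat z),\qquad\text{where }\hat z=E[z\mid\text{sample}].\tag{11}$$

Let $T_a$ be the number of sample points in cell $a$, and let $S_a$ be the sum of their signs $\sigma$. The posterior mean of $\theta_a$ is $S_a/(2b_a+T_a)$, so
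$$\hat z_a=\frac{S_a/\sqrt{nq_a}}{16/9+T_a/(nq_a)}.$$
As $n\to\infty$, the vector $z$ converges in law to $\frac34\zeta$, and $T_a/(nq_a)\to1$ in probability. Given $\theta$ and the counts, the variables $S_a-T_a\theta_a$ are independent centered sums with variances $T_a(1-\theta_a^2)$. By the central limit theorem, $(S_a/\sqrt{nq_a})_a$ converges in law to $\frac34\zeta+\zeta'$, where $\zeta'$ is an independent copy of $\zeta$. This has the law of $\frac54\zeta$. Hence $\hat z$ converges in law to $\frac9{25}\cdot\frac54\zeta=\frac9{20}\zeta$.

Since $E\hat z_a^2\le Ez_a^2\le9/16$, the expectations in (11) converge. The right side tends to $(\frac34-\frac9{20})E\Phi(\zeta)\ge\frac3{10}W(Q,\mathcal H')$. Take the supremum over $\mathcal H'$ and $Q$. □

### Proof of Theorem 3.2

It is clear that (b) implies (a). Theorem 3.1 and the inequalities $K_n\le R_n$ and $F_n\le2R_n$ show that (a) implies (d).

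Suppose (d) holds. Choose $A\ge1$ with $F_t<At^{-\alpha}$ for all $t\ge1$. Given $n\ge3$, put
$$\epsilon=An^{-\alpha},\qquad\gamma_j=1/2,\qquad n_j=\lfloor4n\beta_j^2\rfloor.$$
Property (i) of a ladder holds. If $n_j\ge1$, then $n_j\ge2n\beta_j^2$, so some procedure $g_j$ has expected distance at most
$$A(2n\beta_j^2)^{-\alpha}\le\epsilon\beta_j^{-2\alpha}\le\epsilon/\beta_j .$$
If $n_j=0$, then $\beta_j<1/(2\sqrt n)$ and $\epsilon/\beta_j>1$, so a constant procedure will do. Thus property (ii) holds. Theorem 2.1 and the monotonicity of $\rho_n$ give (c).

Suppose (c) holds. If $\alpha=1/2$, then (b) follows from
$$R_{2n}^{\rm can}\le C(\rho_n+W/\sqrt n),\tag{12}$$
which is (3) with $m=n$.

If $\alpha<1/2$, we first bound the packing numbers. Let $\rho_t<a$, and take a cover on $t$ points with cost less than $a$. Its size is at most $e^{ta}$. Each member of a $4a$-separated set lies within $2a$ of the list with probability at least $1/2$. Each member of the list is within $2a$ of at most one member of that set. Taking expectations gives
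$$N_Q(4a)\le2e^{ta}\qquad\text{for all }Q\in\mathcal Q.$$
Choose $A\ge1$ with $\rho_t<At^{-\alpha}$ for all $t$. For $\eta\in(0,1]$, take $a=\eta/4$ and $t=\lceil(4A/\eta)^{1/\alpha}\rceil$. We find that $\ln N_Q(\eta)=O(\eta^{1-1/\alpha})$, uniformly in $Q$. With $r=n^{-\alpha}$, the integral in (4) is therefore $O(r^{1-1/(2\alpha)})=O(n^{1/2-\alpha})$. Now (4), with $m=n$ and a cover of cost $O(n^{-\alpha})$, gives (b).

The upper bound in (5) follows from (12). The lower bound follows from (2), the monotonicity of $\rho_n$, and Theorem 3.1. □

### Proof of Theorem 3.3

Only the upper bound needs proof. Since $\sqrt t\,\rho_t\to0$, we can choose $t(m)=o(m)$ with $\sqrt m\,\rho_{t(m)}\to0$. There are then covers on $t(m)$ points with radius $o(m^{-1/2})$ and $\ln M=o(\sqrt m)$. Use such a cover with a test set of $m$ points.

Fix $\delta>0$ and condition on the list $L$. For the analysis, take a maximal $\delta$-separated subset $L_\delta$ under $d_Q$, and map each $h\in L$ to a point $\pi(h)\in L_\delta$ within distance $\delta$. By (9),
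$$\sqrt m\,E\max_{h\in L}V_h\le\sqrt m\,E\max_{h\in L_\delta}V_h+C\omega(\delta)+o(1).$$

By (6), $|L_\delta|$ is bounded in terms of $W$ and $\delta$. The first term on the right therefore differs by $o(1)$ from the expected maximum of the centered Gaussian vector with the same covariance, uniformly in $P$ and $L$. To see the uniformity, replace the maximum by $\lambda^{-1}\ln\sum_ie^{\lambda v_i}$. This changes it by at most $\lambda^{-1}\ln|L_\delta|$. The new function has bounded third derivatives and the summands are bounded, so Lindeberg's replacement argument applies.

The increments of this Gaussian vector have variances at most $d_Q(h,h')$. By Sudakov–Fernique, its expected maximum is at most $W$. Now (10) gives $\limsup_n\sqrt n\,R_n^{\rm can}\le W+C\omega(\delta)$. Let $\delta\to0$. □

### Proof of Theorem 4.1

The first inequality follows from (2) and $K_n\le R_n$.

For the second, put $\epsilon=K_n+1/n$. We may assume $32\epsilon\le1$, since the claim is otherwise trivial. Fix $Q\in\mathcal Q$. The family $\{Q\}$ has an $(n,\epsilon)$-ladder. Apply Lemma A.1 with $a=8\epsilon/\beta_k$ and $b=48n\epsilon\beta_k$, and average over the samples. For every $h$,
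$$\Pr\big(d_Q(h,G_k)\le8\epsilon/\beta_k\big)\ge\tfrac18e^{-96n\epsilon\beta_k}.$$
The law of $G_k$ does not depend on $h$, and these events are disjoint for hypotheses more than $16\epsilon/\beta_k$ apart. Hence $N_Q(16\epsilon/\beta_k)\le8e^{96n\epsilon\beta_k}$.

For $\eta\in[32\epsilon,1]$, choose $k$ with $16\epsilon/\eta\le\beta_k<32\epsilon/\eta$. This gives
$$\ln N_Q(\eta)\le\ln8+Cn\epsilon^2/\eta.$$
With $r=32\epsilon$, the integral in (4) is at most $C(1+\sqrt n\,\epsilon\ln n)$. Taking $m=n$ proves the second inequality.

The last assertion follows by applying the second inequality at $6n$ and using (2) and $K_{6n}\le R_n$. □

### Proof of Theorem 4.2

Let $D$ be a large integer. Put $B=D^{10}$, $k_j=B^j$ for $1\le j\le D$, and $n=B^{6D}$. Then $k_j\le n^{1/6}$ and $\ln n=60D\ln D$, so $D$ is of order $\ln n/\ln\ln n$.

**The class.** A *path* is a sequence $u=(u_1,\dots,u_D)$ with $u_j\in\{-1,1\}^{k_j}$. Its *node at level $j$* is $v_j=(u_1,\dots,u_{j-1})$. There are at most $\exp(2k_j/B)$ nodes at level $j$. The empty node is the *root*.

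The space $X$ is a disjoint union of regions $X_0,\dots,X_D$. For $j\ge1$, let $Q(X_j)=1/k_j$. A point of $X_j$ has one coordinate $(a_v,s_v)\in\{1,\dots,k_j\}\times\{-1,1\}$ for each node $v$ at level $j$. Given $X_j$, these coordinates are independent and uniform. The region $X_0$ is a single point with the remaining mass, which is at least $1-2/B$.

For a node $v$ at level $j$, let $\varphi_{v,a}=s_v1\{a_v=a\}$ on $X_j$, and let $\varphi_{v,a}=0$ elsewhere. The functions $k_j\varphi_{v,a}$, taken over all levels, are orthonormal. Define $h_u$ by
$$2h_u-1=-1_{X_0}+\sum_{j=1}^D\sum_{a=1}^{k_j}u_j(a)\,\varphi_{v_j,a}.$$
The class $\mathcal H$ consists of all the $h_u$ and of $h_*\equiv1$. Distinct hypotheses are at distance at least $k_D^{-2}=n^{-1/3}$. Call $E[\sigma(2h-1)]=1-2\,\mathrm{err}(P,h)$ the *score* of $h$.

**A good learner.** For a node $v$ at level $j$, let $\xi_v\in\mathbb R^{k_j}$ have coordinates $\sqrt n\,k_jE[\sigma\varphi_{v,a}]$. Bessel's inequality gives $\sum_v|\xi_v|^2\le n$, where $|\cdot|$ is the Euclidean norm. Apart from a term common to all paths, the score of $h_u$ is
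$$\frac1{\sqrt n}\sum_{j=1}^D\frac{\langle\xi_{v_j},u_j\rangle}{k_j}.\tag{13}$$

Split the sample into three parts of $n$ points. Let $\hat\xi_v$ and $\hat\xi_v'$ be the empirical versions of $\xi_v$ on the first two parts. For a fixed unit vector $w$, the variable $\langle w,\hat\xi_v-\xi_v\rangle$ has variance at most 1 and is a sum of independent centered terms bounded by $2n^{-1/3}$. Bernstein's inequality gives
$$\Pr\big(|\langle w,\hat\xi_v-\xi_v\rangle|>2\sqrt\tau\big)\le2e^{-\tau}\qquad\text{for }0<\tau\le n^{1/6}.\tag{14}$$
The same holds for $\hat\xi_v'$.

Put $t_j=2\sqrt{k_j}/D^4$ and $w_v=\hat\xi_v/|\hat\xi_v|$, using a fixed unit vector if $\hat\xi_v=0$. *Flag* a node $v$ at level $j$ if $\langle w_v,\hat\xi_v'\rangle\ge2t_j$. Associate with each node $v$ the path that begins with $v$, continues with the signs of $\hat\xi_v$, and ends with independent fair signs. Form a list from $h_*$, the path of the root, and the paths of the flagged nodes, keeping only $n$ flagged nodes if there are more. Minimize the empirical error over this list on the third part. (This list depends on labels.)

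Let $u^\circ$ be a path of maximal score. Call a node at level $j$ *heavy* if $|\xi_v|\ge\sqrt{k_j}/D$. Let $v^\circ$ be the deepest heavy node of $u^\circ$, or the root if there is none. We compare $u^\circ$ with the path associated with $v^\circ$, using (13).

- The two paths agree at earlier levels.
- At the level $j$ of $v^\circ$, the expected loss in score is at most $2E\|\hat\xi_{v^\circ}-\xi_{v^\circ}\|_1/(k_j\sqrt n)\le2/\sqrt n$.
- At each later level, $u^\circ$ gains at most $1/(D\sqrt n)$, while the random signs gain zero in expectation.

The expected loss in score is thus at most $3/\sqrt n$.

We next show that this path is in the list with probability at least $1-1/n$. Condition on the first part and apply (14) to $\hat\xi_v'$ with $\tau=k_j/D^8\ge D^2$. There are at most $\exp(2\tau/D^2)$ nodes at level $j$. So, except with probability $2De^{-D^2/2}$,
$$|\langle w_v,\hat\xi_v'-\xi_v\rangle|\le t_j\qquad\text{at every node of every level }j.\tag{15}$$
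On this event every flagged node has $|\xi_v|\ge t_j\ge1$. Hence at most $n$ nodes are flagged.

Suppose $v=v^\circ$ is heavy and lies at level $j$. Apply (14) in the direction of $\xi_v$ and in each coordinate direction. Except with probability $2(k_j+1)e^{-D^2/4}$,
$$\langle\hat\xi_v,\xi_v\rangle\ge|\xi_v|^2-t_j|\xi_v|\ge\tfrac12|\xi_v|^2\qquad\text{and}\qquad|\hat\xi_v|\le|\xi_v|+D\sqrt{k_j}\le2D^2|\xi_v|.$$
Then $\langle w_v,\xi_v\rangle\ge\sqrt{k_j}/(4D^3)\ge3t_j$ for $D\ge24$, and (15) shows that $v$ is flagged. For large $D$, the two exceptional probabilities sum to at most $1/n$.

Every $h_u$ has $L^2(Q)$ norm at most $\sqrt{2/B}$. The Gaussian width of the list is therefore at most $1+C\sqrt{(\ln n)/B}\le C$. By (9) and (10), the final selection loses at most $C/\sqrt n$. Since $h_*$ is always listed, $R_{3n}\le C/\sqrt n$.

**Canonical procedures.** Consider Procedure 2.1 with any label-free cover and a test set of $m\le N$ points. Let $P_\delta$ have $E[\sigma\mid x]=\delta$ on $X_0$ and fair labels elsewhere. Under $P_\delta$, the error of every $h_u$ exceeds that of $h_*$ by $\delta Q(X_0)$.

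First suppose $m<n^{3/4}$. Take $\delta=1/(4\sqrt m)$. The laws under $P_\delta$ and $P_{-\delta}$ of everything the procedure uses have relative entropy at most $3\delta^2m=3/16$. By Pinsker's inequality, it chooses wrongly between $h_*$ and the paths with probability at least $1/3$ under one of them. Its excess error is at least $c/\sqrt m\ge cn^{-3/8}$, which exceeds $cD/\sqrt N$ for large $D$.

Now suppose $m\ge n^{3/4}$. We may assume that the excess error is at most $D/\sqrt m$. Applying this to noise-free labels of $h_u$ shows that, for every $u$, the list omits $h_u$ with probability at most $n^{1/3}D/\sqrt m=o(1)$. Here and below, $o(1)$ refers to $D\to\infty$. The law of the list does not depend on the labels, so the same bound holds under $P_\delta$. Take $\delta=D/(32\sqrt m)$.

Let $S_{v,a}$ be the sum of $\sigma\varphi_{v,a}$ over the test set. Build a path $u^*$ one level at a time, taking $u_j^*(a)$ to be the sign of $S_{v_j,a}$ and breaking ties with fair coins. The labels outside $X_0$ are fair, so $u^*$ is uniformly distributed. It is also independent of the list. Hence $h_{u^*}$ is listed with probability $1-o(1)$.

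The regions $X_1,\dots,X_D$ contribute $U=\sum_jU_j$ to the empirical score of $h_{u^*}$, where $U_j=m^{-1}\sum_a|S_{v_j,a}|$. Given the region of each test point, $v_j$ is independent of the data in $X_j$, and all nodes at level $j$ play the same role. So $U_j$ has the same law as it would for a fixed node.

For a fixed node, put $\lambda=m/k_j^2\ge1$. Then $ES_{v,a}^2=\lambda$ and $ES_{v,a}^4\le\lambda+3\lambda^2\le4\lambda^2$. Hölder's inequality gives $E|S_{v,a}|\ge\sqrt\lambda/2$. It follows that $EU_j\ge1/(2\sqrt m)$ and $EU_j^2\le1/m$. Hence $EU\ge D/(2\sqrt m)$ and $EU^2\le D^2/m$. By the Paley–Zygmund inequality,
$$\Pr\Big(U\ge\frac D{4\sqrt m}\Big)\ge\frac1{16}.$$

The empirical score of $h_{u^*}$ minus that of $h_*$ equals $U-P_m\big(\sigma(1+1_{X_0})\big)$. The subtracted term has mean at most $2\delta=D/(16\sqrt m)$ and variance at most $4/m$. By Chebyshev's inequality, it is less than $D/(4\sqrt m)$ with probability $1-o(1)$.

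Thus, with probability at least $1/16-o(1)$, a listed path has strictly smaller empirical error than $h_*$, and the procedure returns a path. Its excess error is at least
$$\big(\tfrac1{16}-o(1)\big)\,\delta\,Q(X_0)\ge\frac{cD}{\sqrt m}\ge\frac{cD}{\sqrt N}.$$
□
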